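# A short proof of consistency for power divergence canonical analysis

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G07, 62G20, 62H20

**Keywords:** Multivariate association measures; Density power divergence; Kernel density estimation; Strong consistency

**Abstract.** In this article, we give a short, self-contained proof of the theorem of Iaci and Sriram on the strong consistency of the first coefficient vectors in Power Divergence Canonical Analysis. The sample index is written in terms of moments of one random vector, which is shown to converge in distribution. Only the scalar Bernstein inequality and elementary limit theorems are used. We assume i.i.d. observations with finite second moments, uniformly continuous projected densities, and kernels of bounded variation. The bandwidths satisfy $h\to0$ and $nh^d/\ln n\to\infty$, which is weaker than the original requirement. These conditions suffice for every tuning parameter $\alpha>0$. At $\alpha=0$ the kernels must also be bounded away from zero near the origin; for unrestricted kernels the sample index can be undefined. The estimates approach the set of population maximizers, and so converge up to sign when the maximizer is unique up to sign.

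## 1. Introduction

Canonical correlation analysis, due to Hotelling [8], looks for projections of two random vectors that are strongly correlated. Yin [15] and Iaci et al. [10] replaced correlation by a Kullback–Leibler (KL) divergence in order to capture nonlinear dependence. Iaci and Sriram [9] then used the density power divergence of Basu et al. [1] to obtain a robust family of indices with a tuning parameter $\alpha\ge0$. Their method is called Power Divergence Canonical Analysis (PDCA). Its main theoretical result, Theorem 1 of [9], states that the maximizer of the sample index converges almost surely to the maximizer of the population index.

The argument in [9], the only one we know for this theorem, has three parts. The first is a lemma on the uniform convergence of kernel estimates, stated without proof as a consequence of theorems of Kiefer [11] and Rüschendorf [12]. Those theorems concern one distribution, so a further argument is needed to cover all projection directions. The second part carries the density errors through the terms of the index. This calculation is omitted in [9], and at $\alpha=0$ it needs more than the lemma, because the logarithm is unbounded near zero. The third part is a compactness argument.

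General tools are available for the first two parts. Giné and Guillou [6] and Einmahl and Mason [5] obtain uniform bounds for kernel estimates from Vapnik–Chervonenkis entropy conditions and Talagrand's inequality. In a related projection pursuit problem, Touboul [13] controls a KL index by discarding observations at which the density is small.

In this article, we keep the compactness argument and replace the first two parts by elementary ones. We draw one observation at random from the sample and record the joint and marginal density estimates at that observation. One application of Bernstein's inequality shows that this vector converges in distribution, even along moving directions. Every index with $\alpha>0$ is a polynomial in its moments, and therefore converges. For $\alpha=0$, with kernels bounded away from zero near the origin, counting observations in cubes gives the required uniform integrability.

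The individual devices are classical. Discretization combined with an exponential inequality underlies the uniform consistency theorems of Bertrand-Retali [2] and Devroye and Wagner [4] for a single density. Bracketing by monotonicity is the Glivenko–Cantelli argument; see [14, Chapter 19] and, for bracketing of kernel classes, [5, Remark 3]. The cube count adapts a covering argument from nonparametric regression [7, Chapter 5]. Our contribution is to combine them into a short and complete proof of this theorem.

Section 2 gives the indices, the conditions and the theorem. Section 3 compares the two proofs. The proof itself is in Appendix A.

## 2. Methodology

### 2.1. Population and sample indices

Let $X=(X^{(1)},\dots,X^{(m)})\in\mathbb R^p$ consist of $m\ge2$ random vectors with finite second moments and nonsingular covariance matrices $\Sigma_1,\dots,\Sigma_m$. Let $X_1,X_2,\dots$ be i.i.d. copies of $X$. The coefficient vectors $\theta=(a^{(1)},\dots,a^{(m)})$ range over the compact set $\Theta$ defined by $a^{(k)T}\Sigma_ka^{(k)}=1$, $k=1,\dots,m$. Any nonempty closed subset, such as one that fixes signs, may be used instead.

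Define the marginal and joint projections
$$
T_{k,\theta}x=a^{(k)T}x^{(k)}\quad(1\le k\le m),\qquad T_{0,\theta}x=(T_{1,\theta}x,\dots,T_{m,\theta}x).
$$
For $k=0,\dots,m$, let $f_{k,\theta}$ be the density of $T_{k,\theta}X$. It is estimated by
$$
\hat f_{k,\theta}(u)=\frac1{nh^d}\sum_{j=1}^nK\Big(\frac{u-T_{k,\theta}X_j}{h}\Big),
$$
where $d=m$ for $k=0$ and $d=1$ otherwise. The kernel $K$ and the deterministic bandwidth $h=h_n$ may depend on $k$.

For a nonnegative random vector $Z=(Z_0,\dots,Z_m)$, put
$$
\Phi_\alpha(Z)=\prod_{k=1}^m\mathrm E Z_k^\alpha-\Big(1+\frac1\alpha\Big)\mathrm E\prod_{k=1}^mZ_k^\alpha+\frac1\alpha\,\mathrm EZ_0^\alpha\qquad(\alpha>0),
$$
$$
\Phi_0(Z)=\mathrm E\ln Z_0-\sum_{k=1}^m\mathrm E\ln Z_k .
$$
Holding the sample fixed, let $X_n^*$ equal $X_i$ for an index $i$ drawn uniformly from $\{1,\dots,n\}$, and set
$$
Z_k(\theta)=f_{k,\theta}(T_{k,\theta}X),\qquad \hat Z_{n,k}(\theta)=\hat f_{k,\theta}(T_{k,\theta}X_n^*).
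$$
Expectations over $X_n^*$ are sample averages. Hence the population and sample PDCA indices of [9] are exactly
$$
\mathcal R_\alpha(\theta)=\Phi_\alpha\big(Z(\theta)\big),\qquad \widehat{\mathcal R}_\alpha(\theta)=\Phi_\alpha\big(\hat Z_n(\theta)\big).\tag{1}
$$
For $\alpha>0$ the sample index is formula (7) of [9]. For $\alpha=0$ it is the KL estimate in Section 2.5 of [9].

### 2.2. Conditions

The following are imposed for each $k=0,\dots,m$.

**(C1)** $K$ is a probability density of the form $G-H$, where $G$ and $H$ are bounded and nondecreasing in each coordinate.

**(C2)** $h\to0$ and $nh^d/\ln n\to\infty$.

**(C3)** $f_{k,\theta}(u)$ is continuous in $(\theta,u)$, and is uniformly continuous in $u$, uniformly over $\theta\in\Theta$.

All three follow from the hypotheses of [9]:

- Condition (C1) is the Jordan decomposition of a kernel of bounded variation. In several dimensions, where variation is defined by mixed differences and the kernel vanishes at infinity, take $G(v)$ to be the variation over $(-\infty,v]$. Products of univariate kernels of bounded variation are included.
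- In [9], $h\to0$ and $\sum_ne^{-\gamma nh^{2d}}<\infty$ for all $\gamma>0$. This forces $nh^{2d}\to\infty$. Thus $nh^d\ge\sqrt n$ eventually, which gives (C2).
- In [9], $f_{k,\theta}(T_{k,\theta}x)$ is uniformly continuous in $(\theta,x)$. Substituting $x^{(j)}=u_j\Sigma_ja^{(j)}$ gives (C3).

For $\alpha=0$ only, we need one condition that is not stated in [9].

**(C4)** There are $c,r>0$ such that $K\ge c$ on $[-r,r]^d$.

Some restriction of this kind is unavoidable. The uniform density on $[1,2]^d$ satisfies the kernel hypotheses of [9]. With this kernel, $\hat f_{0,\theta}$ and $\hat f_{1,\theta}$ both vanish at the observation that minimizes $T_{1,\theta}X_i$. Hence $\widehat{\mathcal R}_0(\theta)$ contains $\ln(0/0)$ for every sample and every $\theta$, and no estimator exists.

For a kernel continuous at the origin, (C4) just says $K(0)>0$. This is precisely the condition for the logarithms in $\widehat{\mathcal R}_0$ to be finite on all samples. It holds for the Gaussian kernels used in [9].

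### 2.3. Consistency of the estimated coefficient vectors

Changing the sign of any $a^{(k)}$ leaves $\mathcal R_\alpha$ unchanged, so the uniqueness assumed in the proof in [9] must be understood up to sign or after fixing signs. The statement below covers both readings. It also allows approximate maximizers, since a discontinuous kernel may prevent the supremum from being attained.

**Theorem 1 (Consistency).** *Assume (C1)–(C3). With probability one, the following holds for every $\alpha>0$, and also for $\alpha=0$ if (C4) holds. If $\hat\theta_n\in\Theta$ satisfies*
$$
\widehat{\mathcal R}_\alpha(\hat\theta_n)\ge\sup_\Theta\widehat{\mathcal R}_\alpha-o(1),
$$
*then every limit point of $(\hat\theta_n)$ maximizes $\mathcal R_\alpha$ over $\Theta$. In particular, if the maximizer $\theta_1$ is unique, then $\hat\theta_n\to\theta_1$. If it is unique up to the signs of its $m$ vectors, then $\hat\theta_n\to\theta_1$ up to these signs.*

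Appendix A contains the proof.

## 3. Discussion

The proof shares its last step with [9] and simplifies what comes before. Uniformity in the direction and in the evaluation point comes from a single union bound. This removes the need for Kiefer's inequality, Rüschendorf's theorem, and any extension of them to half-spaces. Representation (1) then replaces the term-by-term error calculation, together with the uniform law of large numbers implicit in it, by the continuous mapping theorem. The only separate work at $\alpha=0$ is the tail bound (6).

The simpler argument also gives slightly more. One null set serves all values of $\alpha$. Moreover, the bandwidth order $n^{-1/(d+4)}$ used for computation in [9] satisfies (C2) in every dimension, whereas it violates the original summability condition when $d\ge4$.

We make no claim at $\alpha=0$ for kernels that fail (C4). We also do not treat the later coefficient vectors or the alpha divergence index, which [9] mentions in remarks outside its theorem.

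## Appendix A

### A.1. Consistency

Write $|\cdot|$ for the maximum norm, $Pg=\mathrm Eg(X)$ and $P_ng=n^{-1}\sum_{i=1}^ng(X_i)$. The letter $C$ denotes constants independent of $n$ and $\theta$. We use Bernstein's inequality [3, Section 2.8] in the following form: if $|g|\le b$ and $t>0$, then
$$
\Pr\{|P_ng-Pg|>t\}\le2\exp\Big(-\frac{nt^2}{2b\,(P|g|+t)}\Big).\tag{2}
$$
By (C3), there is $\eta>0$ such that $f_{k,\theta}\ge f_{k,\theta}(u)-1$ on the cube of side $\eta$ centered at any $u$. Integrating over that cube shows that all the densities are bounded by one constant $M$.

**Lemma 1.** *Under (C1)–(C3), for each $k=0,\dots,m$,*
$$
\sup_{\theta\in\Theta}\ \max_{i\le n}\ \big|\hat f_{k,\theta}(T_{k,\theta}X_i)-f_{k,\theta}(T_{k,\theta}X_i)\big|\to0\quad\text{almost surely.}
$$

**Proof.** Drop the subscript $k$, and take $n$ so large that $1/n\le h^d\le h\le1$. Let $B=\{x:|x|\le n\}$, $\delta=n^{-2d}$ and $\mathbf e=(1,\dots,1)\in\mathbb R^d$. For $\theta\in\Theta$ and $y\in B$, define
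$$
A(x)=T_\theta(y-x)/h,\qquad g_A(x)=1_B(x)\,K(A(x)).
$$
The affine map $A$ has coefficients of size at most $Cn^2$, and it sends $B$ into a cube $Q=\{|v|\le Cn^2\}$. The density of $A(X)$ is $h^df_\theta(T_\theta y-hv)\le Mh^d$. In particular, $Pg_A\le Mh^d$.

Group together the maps whose coefficients agree after rounding down to multiples of $\delta/(pn+1)$. There are at most $n^C$ groups, and two maps in one group differ by at most $\delta$ on $B$. Choose one map $A'$ from each group and put
$$
g^\pm=1_B\,\{G(A'\pm\delta\mathbf e)-H(A'\mp\delta\mathbf e)\}.
$$
(The functions $G$ and $H$ are Lebesgue measurable, which suffices because $A'(X)$ has a density.) By monotonicity, $g^-\le g_A\le g^+$ for every $A$ in the group. With $S=G+H$,
$$
P(g^+-g^-)\le Mh^d\int_Q\{S(v+\delta\mathbf e)-S(v-\delta\mathbf e)\}\,dv\le Ch^dn^{-2},\tag{3}
$$
since $S$ is bounded and the cubes $Q\pm\delta\mathbf e$ differ by a set of volume at most $C\delta n^{2(d-1)}$.

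The functions $g^\pm$ are uniformly bounded, and $P|g^\pm|\le Pg_A+P(g^+-g^-)\le Ch^d$. Apply (2) to each of them with $t=\varepsilon h^d$. The probabilities add up to at most $4n^C\exp(-c_\varepsilon nh^d)$ for some $c_\varepsilon>0$, and this is summable in $n$ by (C2). The Borel–Cantelli lemma and (3) now give
$$
\sup_A|P_ng_A-Pg_A|=o(h^d)\quad\text{almost surely.}
$$

It remains to identify the two terms. By the strong law, $\max_{i\le n}|X_i|^2\le\sum_{i\le n}|X_i|^2=O(n)$ almost surely. Thus eventually $X_1,\dots,X_n\in B$, and then $h^{-d}P_ng_A=\hat f_\theta(T_\theta y)$. Since $\Pr(X\notin B)=O(n^{-2})=o(h^d)$, we also have
$$
h^{-d}Pg_A=\int K(v)f_\theta(T_\theta y-hv)\,dv+o(1)=f_\theta(T_\theta y)+o(1),
$$
uniformly in $\theta$ and $y$. Indeed, if $\omega\le M$ is the common modulus of continuity from (C3), then $\int K(v)\,\omega(h|v|)\,dv\to0$ by dominated convergence. Taking $y=X_i$ finishes the proof. □

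**Proof of Theorem 1.** Fix a sample sequence for which Lemma 1 holds for every $k$, the averages $n^{-1}\sum_{i\le n}|X_i|$ are bounded, and the empirical distribution function converges to that of $X$ at all rational points. Almost every sequence has these properties, and none of them involves $\alpha$. The only remaining randomness is the draw of $X_n^*$, and $X_n^*\Rightarrow X$, where $\Rightarrow$ denotes convergence in distribution. We show that
$$
\theta_n\to\theta\ \text{ in }\Theta\quad\Longrightarrow\quad\widehat{\mathcal R}_\alpha(\theta_n)\to\mathcal R_\alpha(\theta).\tag{4}
$$

We have $(\theta_n,X_n^*)\Rightarrow(\theta,X)$, and the map $(\theta,x)\mapsto\big(f_{k,\theta}(T_{k,\theta}x)\big)_{k=0}^m$ is continuous and bounded. By Lemma 1, $\hat Z_n(\theta_n)$ differs from the value of this map at $(\theta_n,X_n^*)$ by a uniform $o(1)$. Therefore the vectors $\hat Z_n(\theta_n)$ are uniformly bounded, and
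$$
\hat Z_n(\theta_n)\Rightarrow Z(\theta).\tag{5}
$$
For $\alpha>0$, every expectation in $\Phi_\alpha$ is that of a continuous function of this bounded vector. Hence (4) follows from (1) and (5).

For $\alpha=0$, fix $k$ and partition $\mathbb R^d$ into cubes of side $rh$. If a cube holds a fraction $q$ of the projected observations $T_{k,\theta_n}X_i$, then (C4) gives $\hat f_{k,\theta_n}\ge cq/h^d$ throughout that cube. So a cube containing an observation with $\hat f_{k,\theta_n}\le t$ holds a fraction at most $th^d/c$. For $L\ge1$, at most $C(L/h)^d$ cubes meet $\{|u|\le L\}$. By Markov's inequality, the fraction of projected observations outside this set is at most $C/L$. Taking $L=t^{-1/(d+1)}$, we obtain
$$
\Pr\{\hat Z_{n,k}(\theta_n)\le t\}\le C\,(tL^d+1/L)=2C\,t^{1/(d+1)},\qquad 0<t\le1.\tag{6}
$$
The variables $\ln\hat Z_{n,k}(\theta_n)$ thus have uniformly exponential lower tails. They are also bounded above, so they are uniformly integrable. Since $Z_k(\theta)>0$ almost surely, (5) shows that they converge in distribution to $\ln Z_k(\theta)$. Their means therefore converge to the finite limit $\mathrm E\ln Z_k(\theta)$. This proves (4) for $\alpha=0$.

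Finally, suppose that $\hat\theta_n\to\theta$ along a subsequence. Statement (4) also holds along subsequences, as one sees by filling the gaps with $\theta$. Taking limits along this subsequence, we get for every $\theta'\in\Theta$
$$
\mathcal R_\alpha(\theta)=\lim\widehat{\mathcal R}_\alpha(\hat\theta_n)\ge\lim\widehat{\mathcal R}_\alpha(\theta')=\mathcal R_\alpha(\theta').
$$
Thus every limit point maximizes $\mathcal R_\alpha$. The remaining assertions follow because $\Theta$ is compact. □
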